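# A square-root law for the control of the damped projection method

Claude

*Autonomous unpublished manuscript*

## Abstract

The damped projection method solves the split common fixed-point problem for $p$ pairs of demiclosed directed operators when the pairs are used cyclically. We determine how long a pair may be left unused. Let the damping parameters $\alpha_n$ decrease to zero with $n\alpha_n$ nondecreasing, and let every pair be used within $L(n)$ steps from step $n$, where $L$ is nondecreasing. Strong convergence is then guaranteed for $p\ge3$ if and only if $L(n)=O(\alpha_n^{-1/2})$, and for $p=2$ if and only if $L(n)=o(\alpha_n^{-1})$. As an application of the construction, we obtain four closed convex cones in Hilbert space for which an unrestricted product of the metric projections does not converge weakly.

## 1 Introduction

Let $\mathcal H$ and $\mathcal K$ be real Hilbert spaces and let $A:\mathcal H\to\mathcal K$ be a nonzero bounded linear operator. The split common fixed-point problem (SCFP) of Censor and Segal [1] asks for a point $\widehat x$ with

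$$\widehat x\in\bigcap_{i=1}^p\operatorname{Fix}(U_i),\qquad A\widehat x\in\bigcap_{i=1}^p\operatorname{Fix}(T_i),\tag{1}$$

where the operators $U_i$ act on $\mathcal H$ and the operators $T_i$ on $\mathcal K$. For metric projections this is the multiple-set split feasibility problem (MSFP) [2]. Hundal's example [3] shows that the basic projection algorithms may fail to converge in norm. To remedy this, Cui, Su and Wang [4] adapted the damping of Eicke [5] and studied the scheme

$$x_{n+1}=(1-\beta_n)x_n+\beta_nU_{i(n)}\big[(1-\alpha_n)\big(x_n-\lambda_nA^*(I-T_{i(n)})Ax_n\big)\big].\tag{2}$$

They proved strong convergence to the solution of least norm when the *control* $i(n)$ runs cyclically through $1,\dots,p$. Related results for methods of Halpern type allow controls with bounded gaps (see, *e.g.*, [6, 7]).

The role of the control has been studied at length for the undamped iteration

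$$x_{n+1}=P_{C_{i(n)}}x_n,\tag{3}$$

where $C_1,\dots,C_p$ are closed convex sets with a common point. Amemiya and Ando [8] proved weak convergence under every control when the sets are subspaces. Dye and Reich [9], following Bruck [10], did so for three arbitrary closed convex sets. The case of four or more sets is a long-standing question (see [11]). Tseng [12] studied quasi-cyclic controls, whose cycles may grow provided that the reciprocals of their lengths have a divergent sum. The counterexamples of Hundal [3], Paszkiewicz [13], Kopecká and Müller [14], and Bauschke and Tung [15] concern norm convergence, and their orbits still converge weakly.

For scheme (2) there is an obvious restriction. The damping moves the iterate a fixed distance in about $1/\alpha_n$ steps, so no index should be neglected for that long. One might expect this to be the only restriction. We show that this is true for $p=2$ and false for $p\ge3$. More precisely, suppose that

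$$\{\alpha_n\}\subset(0,1)\text{ is nonincreasing},\qquad \alpha_n\to0,\qquad \{n\alpha_n\}\text{ is nondecreasing},\tag{4}$$

as for $\alpha_n=(n+1)^{-a}$ with $0<a\le1$. Let each index occur within $L(n)$ steps from step $n$, where $L\ge p$ is nondecreasing. For $p\ge3$, we prove that (2) converges for all such controls and all consistent problems with demiclosed directed operators exactly when

$$\sup_n\alpha_nL(n)^2<\infty.$$

Thus for $\alpha_n=1/(n+1)$, gaps of order $\sqrt n$ are admissible and no larger order is. Beyond this threshold, three firmly nonexpansive operators can prevent even weak convergence, from every initial guess.

The same construction shows that (3) need not converge weakly for four sets, which answers the question above in the negative. We are not aware of an earlier example of this kind.

## 2 Preliminary and notation

We write '$\to$' for strong and '$\rightharpoonup$' for weak convergence, $P_C$ for the metric projection onto $C$, and $t_+=\max\{t,0\}$. An *interval* $J$ is a finite set of consecutive positive integers. Its cardinality is $|J|$, and $\alpha(J)=\sum_{n\in J}\alpha_n$.

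**Definition 1** An operator $T:\mathcal H\to\mathcal H$ is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y$. It is *directed* if it has a fixed point and

$$\|Tx-f\|^2\le\|x-f\|^2-\|x-Tx\|^2,\qquad x\in\mathcal H,\ f\in\operatorname{Fix}(T).\tag{5}$$

We call $T$ *demiclosed* if $I-T$ is demiclosed at zero, that is, if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

Inequality (5) is equivalent to $\langle x-Tx,x-f\rangle\ge\|x-Tx\|^2$, and it implies that $\operatorname{Fix}(T)$ is closed and convex. Metric projections are firmly nonexpansive. A firmly nonexpansive operator with a fixed point is directed and demiclosed.

**Definition 2** A *control* is a map $i:\mathbb N\to\{1,\dots,p\}$. An interval is *complete* if the control takes all $p$ values on it. Given $L:\mathbb N\to\mathbb N$, the control is *$L$-cyclic* if $[n,n+L(n))$ is complete for every $n$.

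**Lemma 1** (Minty [16]) *Let $G\subset\mathcal H\times\mathcal H$ be monotone, that is, $\langle v-w,v^*-w^*\rangle\ge0$ for all $(v,v^*),(w,w^*)\in G$. Then there is a firmly nonexpansive $U:\mathcal H\to\mathcal H$ with $U(v+v^*)=v$ for all $(v,v^*)\in G$.*

Here $U$ is the resolvent of a maximal monotone extension of $G$.

**Lemma 2** (Xu [17]) *Let $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$, where $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

## 3 Algorithm and its convergence analysis

**Problem 1** Solve (1), where all $U_i$ and $T_i$ are directed and demiclosed and the solution set $\Omega$ is nonempty.

We apply (2) with an arbitrary $x_1\in\mathcal H$. Throughout this section the parameters satisfy

$$\alpha_n\in(0,1),\quad\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad0<\underline\beta\le\beta_n\le1,\quad0<\underline\lambda\le\lambda_n\le\overline\lambda<\frac2{\|A\|^2}.\tag{6}$$

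Put $F_i=\operatorname{Fix}(U_i)\cap A^{-1}(\operatorname{Fix}(T_i))$, $z=P_\Omega(0)$, $s_n=\|x_n-z\|^2$, and

$$V_n=I-\lambda_nA^*(I-T_{i(n)})A,\qquad y_n=(1-\alpha_n)V_nx_n.$$

Recall that $\langle z,z-f\rangle\le0$ for $f\in\Omega$. Our first lemma holds for every control and rests on the basic estimate of [4].

**Lemma 3** *The sequences $\{x_n\}$ and $\{y_n\}$ are bounded. Let $B$ be a closed ball of the closed linear span of $\{z,x_1,x_2,\dots\}$ containing all these points, and let $f_1=z,f_2,\dots$ be dense in $\Omega\cap B$. There are $M>0$ and numbers $d_n>0$ such that:*

(a) *$s_{n+1}\le(1-\underline\beta\alpha_n)s_n+2\alpha_n\langle z,z-y_n\rangle_+$;*

(b) *$d(J):=\sum_{n\in J}d_n\le M(1+\alpha(J))$ for every interval $J$;*

(c) *$\|x_{n+1}-x_n\|^2+\|y_n-x_n\|^2\le Md_n$;*

(d) *$\langle x_{n+1}-x_n,f-z\rangle\ge-d_n$ for $f\in F_{i(n)}\cap B$, and $|\langle x_{n+1}-x_n,f_l-z\rangle|\le2^ld_n$ for all $l$;*

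(e) *if $i(n)=i$, $d_n\to0$ and $x_n\rightharpoonup w$ along a subsequence, then $w\in F_i$.*

*Proof* For $f\in F_{i(n)}$, directedness and the subdifferential inequality give

$$\begin{aligned}
\|V_nx_n-f\|^2&\le\|x_n-f\|^2-\lambda_n(2-\lambda_n\|A\|^2)\|(I-T_{i(n)})Ax_n\|^2,\\
\|y_n-f\|^2&\le(1-\alpha_n)\|V_nx_n-f\|^2+2\alpha_n\langle f,f-y_n\rangle,\\
\|U_{i(n)}y_n-f\|^2&\le\|y_n-f\|^2-\|(I-U_{i(n)})y_n\|^2.
\end{aligned}$$

The first and third inequalities yield $\|x_{n+1}-z\|\le(1-\alpha_n\beta_n)\|x_n-z\|+\alpha_n\beta_n\|z\|$, whence the boundedness. Set

$$c_n=\|(I-T_{i(n)})Ax_n\|^2+\|(I-U_{i(n)})y_n\|^2.$$

By convexity and (6), there is $\kappa>0$ such that

$$\|x_{n+1}-f\|^2\le(1-\alpha_n\beta_n)\|x_n-f\|^2+2\alpha_n\beta_n\langle f,f-y_n\rangle-\kappa c_n.$$

This gives (a). It also shows that, for a large constant $M_0$,

$$d_n(f):=\|x_n-f\|^2-\|x_{n+1}-f\|^2+M_0\alpha_n\ge\kappa c_n+\alpha_n,\qquad f\in F_{i(n)}\cap B.$$

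Define $d_n=\sum_l2^{-l}d_n(f_l)$, so that $d_n\ge\kappa c_n+\alpha_n$. Then (b) follows by telescoping. Both $\|y_n-x_n\|$ and $\|x_{n+1}-x_n\|$ are $O(\sqrt{c_n}+\alpha_n)$, which gives (c). Part (d) follows from

$$2\langle x_{n+1}-x_n,f-z\rangle=d_n(f)-d_n(z),\qquad0\le d_n(f_l)\le2^ld_n.$$

In (e) we have $c_n\to0$, $y_n\rightharpoonup w$ and $Ax_n\rightharpoonup Aw$, so demiclosedness applies. □

Write $\theta(J)=\max_{n\in J}\langle z,z-y_n\rangle_+$. At the critical gap length, the iterates may travel a distance of order one within a complete interval. The next lemma shows that their weak limits can then only move away from $z$.

**Lemma 4** *Let $J_k=[m_k,m_k')$ be complete intervals with $d(J_k)\to0$ and $\sup_k|J_k|d(J_k)<\infty$. Suppose that $x_{m_k}\rightharpoonup w$, $x_{m_k'}\rightharpoonup w'$ and $\theta(J_k)\to\theta$. Then $\|w'-z\|\ge\|w-z\|$, and equality implies $\theta=0$.*

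*Proof* For $t\in[0,1]$ let $\chi_k(t)=x_{m_k+\lceil t|J_k|\rceil}$. By Lemma 3(c) and the Cauchy-Schwarz inequality,

$$\|\chi_k(s)-\chi_k(t)\|^2\le M\big(|s-t||J_k|+1\big)d(J_k).$$

After a diagonal extraction, we may therefore assume that there is a norm-continuous $\chi:[0,1]\to B$ such that $\chi_k(t_k)\rightharpoonup\chi(t)$ whenever $t_k\to t$. Clearly $\chi(0)=w$ and $\chi(1)=w'$.

Call the index $i$ *active* at $t$ if, along a subsequence of $k$, there are $n_k\in J_k$ with $i(n_k)=i$ and $(n_k-m_k)/|J_k|\to t$. In that case $\chi(t)\in F_i$ by Lemma 3(e). By completeness, every index is active at some point.

Fix $t<1$. There is $\delta\in(0,1-t)$ such that, for large $k$, only indices active at $t$ are used at the steps $n$ with $t\le(n-m_k)/|J_k|<t+\delta$. Summing Lemma 3(d) with $f=\chi(t)$ and passing to the limit, we obtain $\langle\chi(s)-\chi(t),\chi(t)-z\rangle\ge0$ for $s\in[t,t+\delta]$. Hence

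$$\|\chi(s)-z\|^2\ge\|\chi(t)-z\|^2+\|\chi(s)-\chi(t)\|^2,\qquad t\le s\le t+\delta.\tag{7}$$

Since $\chi$ is continuous, $\|\chi(\cdot)-z\|$ is nondecreasing on $[0,1]$. If it is constant, then (7) and continuity force $\chi$ to be constant. Its value then belongs to every $F_i$. By Lemma 3(c), every weak cluster point of a sequence $y_{n_k}$ with $n_k\in J_k$ equals this value, and so $\theta=0$. □

**Theorem 1** *Consider Problem 1 under (6), and assume that one of the following holds:*

(i) *$\{\alpha_n\}$ is nonincreasing and the control is $L$-cyclic with $L(n)=O(\alpha_n^{-1/2})$;*

(ii) *$\mathbb N$ splits into consecutive complete intervals $J_k$ with $|J_k|\alpha(J_k)\to0$;*

(iii) *$p=2$ and $\mathbb N$ splits into consecutive complete intervals $J_k$ with $\alpha(J_k)\to0$.*

*Then the sequence generated by (2) converges strongly to $P_\Omega(0)$.*

*Proof* We first fix intervals $J_k=[n_k,n_{k+1})$ and weights $b_k$. Under (ii) or (iii), take the given intervals and $b_k=\alpha(J_k)$. Under (i), choose $C\ge1$ with $L(n)\le C\alpha_n^{-1/2}$ and set

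$$n_1=1,\qquad b_k=\sqrt{\alpha_{n_k}},\qquad n_{k+1}=n_k+\lceil C/b_k\rceil.$$

These intervals are complete, and

$$|J_k|b_k\le C+1,\qquad2b_{k+1}-b_k\le b_{k+1}^2/b_k\le\alpha(J_k)\le(C+1)b_k.\tag{8}$$

In all cases $\alpha(J_k)\to0$. Discarding finitely many $k$, divide the others into consecutive groups $G_j$ with $1\le\sum_{k\in G_j}\alpha(J_k)\le2$. By Lemma 3(b) and (8), the sums $\sum_{k\in G_j}d(J_k)$ and $\sum_{k\in G_j}b_k$ are bounded in $j$.

Next we observe that it suffices to prove

$$\eta_j:=\sum_{k\in G_j}\alpha(J_k)\theta(J_k)\to0.\tag{9}$$

Indeed, let $S_j$ be the value of $s_n$ at the first step of the $j$th group. Lemma 3(a) gives $S_{j+1}\le\exp(-\underline\beta)S_j+2\eta_j$, and $s_n\le S_j+2\eta_j$ throughout that group. Thus (9) implies $s_n\to0$.

Finally, we prove (9).

*Case 1. Condition (i) or (ii) holds.* We use an averaging argument of Krylov-Bogolyubov type. Give $B$ the weak topology, which is compact and metrizable, and let $\Theta=\sup_k\theta(J_k)$. On the compact metrizable space $B\times B\times[0,\Theta]\times[0,\infty]$, with coordinates $(w,w',\theta,t)$, let $\mu_j$ be the measure that puts mass $b_k$ at

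$$\big(x_{n_k},\,x_{n_{k+1}},\,\theta(J_k),\,|J_k|d(J_k)\big)\tag{10}$$

for each $k\in G_j$. The total masses are bounded. It is enough to show that $\theta=0$ almost everywhere for each weak* cluster point $\mu$ of $\{\mu_j\}$.

Every point of the support of $\mu$ is a limit of points (10) with $k\to\infty$. Moreover, by lower semicontinuity,

$$\int t\,d\mu\le\limsup_j\sum_{k\in G_j}b_k|J_k|d(J_k).\tag{11}$$

Under (ii) the right-hand side is zero, so $t=0$ almost everywhere. At a point of the support with $t=0$, Lemma 3(c) gives $w=w'$, and Lemma 4 gives $\theta=0$.

Under (i) the right-hand side of (11) is finite, so $t<\infty$ almost everywhere. Since $|J_k|\to\infty$, Lemma 4 applies at almost every point and gives $\|w'-z\|\ge\|w-z\|$. On the other hand, $\{b_k\}$ decreases to zero. For continuous $\varphi:B\to\mathbb R$, summation by parts yields

$$\Big|\sum_{k\in G_j}b_k\big(\varphi(x_{n_{k+1}})-\varphi(x_{n_k})\big)\Big|\le2\|\varphi\|_\infty\max_{k\in G_j}b_k\to0.$$

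Hence $w$ and $w'$ have the same distribution under $\mu$. The function $\|\cdot-z\|$ is bounded and weakly lower semicontinuous on $B$, hence Borel, and so

$$\int\|w'-z\|\,d\mu=\int\|w-z\|\,d\mu.$$

Equality therefore holds in Lemma 4 almost everywhere, and $\theta=0$ almost everywhere.

*Case 2. Condition (iii) holds.* We claim that $\theta(J_k)\to0$ along any subsequence on which $d(J_k)+d(J_{k+1})\to0$. Let $n\in J_k$ attain the maximum in $\theta(J_k)$. Passing to a further subsequence, we may assume that $i(n)=1$. Let $n'\in J_k\cup J_{k+1}$ be the first later step with $i(n')=2$. We may also assume that $x_n\rightharpoonup w$ and $x_{n'}\rightharpoonup w'$.

Applying Lemma 3(e) at $n$, $n'-1$ and $n'$, we find that $w\in F_1$ and $w'\in\Omega$. Lemma 3(d) and the density of $\{f_l\}$ give

$$\langle w'-w,w-z\rangle\ge0,\qquad\langle w'-w,w'-z\rangle=0.$$

Thus $w=w'\in\Omega$, and the claim follows.

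Consequently, for each $\eta>0$ there is $\delta>0$ such that $\theta(J_k)>\eta$ implies $d(J_k)+d(J_{k+1})\ge\delta$. The number of such $k$ in $G_j$ is bounded independently of $j$. As $\alpha(J_k)\to0$, we get $\limsup_j\eta_j\le2\eta$, which proves (9). □

**Remark 1** Condition (ii) includes the cyclic control of [4, Theorem 1]. It also provides a damping for every quasi-cyclic control. If $\sum1/|J_k|=\infty$, choose $t_k\in(0,1)$ with $t_k\to0$ and $\sum t_k/|J_k|=\infty$, and put $\alpha_n=t_k/|J_k|^2$ on $J_k$.

## 4 Sharpness of the control condition

**Theorem 2** *Let $\mathcal H$ be infinite-dimensional, let $p\ge3$, and assume (4). Let $L\ge p$ be nondecreasing with $\sup_n\alpha_nL(n)^2=\infty$. Then there are firmly nonexpansive operators $U_1,\dots,U_p$ with a common fixed point, and an $L$-cyclic control, such that the sequence*

$$x_{n+1}=U_{i(n)}\big[(1-\alpha_n)x_n\big]\tag{12}$$

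*does not converge weakly for any $x_1\in\mathcal H$. One can take $U_3=\dots=U_p$.*

Note that (12) is (2) with $T_i=I$ and $\beta_n=1$. We shall construct closed curves on the unit sphere which the operators follow with very small error. Along each curve, the component in a fixed direction disappears and reappears. The operators are then obtained by extension, as in the example of Genel and Lindenstrauss [18].

A *polygon* is a finite sequence of oriented segments, called *edges*, each starting where the previous one ends. An edge may be a single point. For an edge $E$, let $\Delta_E$ be its terminal point minus its initial point. The edges of a sequence of polygons are ordered first by polygon and then by position. Different occurrences of one segment count as different edges.

**Lemma 5** *There are a unit vector $e$ and uniformly bounded polygons $\Pi_1,\Pi_2,\dots$ in $\ell^2$, with edges colored $1,2,3$, such that:*

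(a) *$\Pi_k$ begins and ends at $e$ and has a vertex $w_k\perp e$, where $w_k\to0$;*

(b) *in each $\Pi_k$, consecutive edges have different colors, the first edge has color $1$, and the last has color $3$;*

(c) *if $E\ne E'$ both have color $1$ or both have color $3$, then $\langle\Delta_E,\cdot\rangle\ge0$ on $E'$;*

(d) *if $E$ precedes $E'$ and both have color $2$, then either $\langle\Delta_E,\cdot\rangle>0$ on $E'$, or else $\langle\Delta_E,\cdot\rangle=0$ on $E'$ and $\langle\Delta_{E'},\cdot\rangle=0$ on $E$.*

*Proof* We first build a skeleton. Let $e_1,g_1,e_2,g_2,\dots$ be orthonormal, with a closed span $W$ of infinite codimension, and let $e=e_1$. Put

$$\vartheta_k=2^{-k-1}\pi,\qquad r_1=1,\qquad r_{k+1}=r_k(\cos\vartheta_k)^{-3\cdot2^k}.$$

Since $\sum2^k\vartheta_k^2<\infty$, we have $\bar r:=\sup r_k<\infty$. For $b\in\{e_{k+1},g_k\}$, the points

$$r_k(\cos\vartheta_k)^{-3m}\big(\cos(m\vartheta_k)\,e_k+\sin(m\vartheta_k)\,b\big),\qquad m=0,\dots,2^k,$$

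lead from $r_ke_k$ to $r_{k+1}b$. A pair $(u,u')$ of consecutive points is a *link*. These links form a *turn*, denoted by $X_k$ if $b=e_{k+1}$ and by $Y_k$ if $b=g_k$. To each of them we assign the number $\tau=\cos\vartheta_k$, the sign $\sigma=(-1)^{k-1}$, and the *axes* $e_k,b$.

We also introduce the closing link $Z_k=(r_{k+1}g_k,e_1)$, with $\tau=0$, $\sigma=(-1)^k$, and the single axis $g_k$. Number all links $j=1,2,\dots$ in the order $X_1,Y_1,Z_1,X_2,Y_2,Z_2,\dots$, and set

$$\zeta_j=\tau_ju_j'-u_j,\qquad\Sigma_j=\operatorname{conv}\{u_j,\tau_ju_j',u_j'\}.$$

For a link $l$ of one of the turns above, direct calculation gives

$$\langle\zeta_l,u_l\rangle=\Big(\frac1{\cos\vartheta_k}-1\Big)\|u_l\|^2>0,\qquad\langle\zeta_l,b\rangle>0.\tag{13}$$

The later points of that turn are nonzero nonnegative combinations of $u_l$ and $b$. Therefore $\langle\zeta_l,\cdot\rangle>0$ on $\Sigma_j$ whenever $l\le j$ lie in the same turn. Also, $\langle u_j',\cdot\rangle>0$ on $\Sigma_j$ for every link $j$ of a turn.

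Next we attach two small vectors to each link. For positive integers $\omega_1<\omega_2<\cdots$, put

$$\rho_j=\omega_j^{-2},\qquad\mu_j=3\bar r^2\omega_j^{-3}.$$

Let $N_j=\omega_j^3$ for a link of a turn and $N_j=1$ for a closing link. Choose the $\omega_j$ successively so large that

$$\mu_j\le4^{-j}\rho_j\rho_l\qquad(l<j),\tag{14}$$

and that, for every link $j$ of a turn and every $v\in\Sigma_j$,

$$N_j\rho_j^2<\min\big\{\langle\zeta_j,v\rangle,\ (1-\tau_j)\langle u_j',v\rangle\big\},\tag{15}$$

$$N_l\mu_j<\langle\zeta_l,v\rangle\qquad(l<j\text{ in the same turn}).\tag{16}$$

This is possible because $\mu_j/\rho_j$, $\omega_j^3\rho_j^2$ and $\mu_j$ tend to zero as $\omega_j\to\infty$.

Call two distinct links *coupled* if they share an axis. Take vectors $\xi_j^1,\xi_j^3\in W^\perp$ of norm $\rho_j$ such that

$$\langle\xi_j^3,\xi_l^1\rangle=\sigma_j\mu_j,\qquad\langle\xi_j^1,\xi_l^3\rangle=-\sigma_j\mu_j\qquad(l<j\text{ coupled}),\tag{17}$$

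and such that all other pairs are orthogonal. Such vectors exist. Indeed, by (14), the normalized Gram matrix has unit diagonal, and the absolute values of the other entries in a row belonging to $j$ sum to at most $(j-1)4^{-j}+\sum_{m>j}4^{-m}<1$. All its finite sections are thus positive definite.

We now replace each link $j$ by $3N_j$ edges. Let $o_m=u_j+\frac m{N_j}(u_j'-u_j)$. If $\sigma_j=1$, use the edges

$$o_m\xrightarrow{\ 1\ }o_m+\xi_j^1\xrightarrow{\ 2\ }o_m+\frac{\zeta_j}{N_j}+\xi_j^3\xrightarrow{\ 3\ }o_{m+1},\qquad m=0,\dots,N_j-1,\tag{18}$$

with the colors shown. If $\sigma_j=-1$, interchange $1$ and $3$ in both the colors and the superscripts. The $W$-component $\bar w$ of any point $w$ on these edges lies in $\Sigma_j$. In particular, its coordinates are nonnegative.

Let $\Pi_k$ run through $X_1,\dots,X_{k-1},Y_k,Z_k$. Where two consecutive edges have the same color, necessarily $1$ or $3$, insert a one-point edge of the other of these two colors. If the last edge has color $1$, append a one-point edge of color $3$. All inserted edges lie at endpoints of links. This gives (b). The third vertex in (18) for $Z_k$ is $\xi_j^1$ or $\xi_j^3$, which gives (a).

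To check (c), let $c\in\{1,3\}$ be the common color. A nonzero $\Delta_E$ has the form

$$\xi_j^c\qquad\text{or}\qquad\frac{1-\tau_j}{N_j}u_j'-\xi_j^c.$$

A point of $E'$ has the form $\bar w+s\xi_l^c$ with $0\le s\le1$, where $s=0$ on an inserted edge. Their inner product is clearly nonnegative unless $\Delta_E$ has the second form and $E'$ comes from the same link $j$. For a link of a turn, (15) covers this case. For a closing link it does not arise, since that link supplies only one edge of color $c$ to the entire sequence of polygons.

Finally, we check (d). Every edge of color $2$ from link $j$ has the vector

$$\Delta_j=\zeta_j/N_j+\sigma_j(\xi_j^3-\xi_j^1).$$

Let $w^{(j)}$ denote any point of such an edge. It is the sum of $\bar w^{(j)}$ and a convex combination of $\xi_j^1,\xi_j^3$. Both $\zeta_j$ and $\bar w^{(j)}$ lie in the span of the axes of $j$. Hence the second alternative in (d) holds for distinct uncoupled links. If two different edges of color $2$ come from the same link, that link belongs to a turn, and (15) gives the first alternative.

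For coupled links $l<j$, (17) yields

$$\langle\Delta_j,w^{(l)}\rangle=\frac{\langle\zeta_j,\bar w^{(l)}\rangle}{N_j}+\mu_j,\qquad
\langle\Delta_l,w^{(j)}\rangle=\frac{\langle\zeta_l,\bar w^{(j)}\rangle}{N_l}-\sigma_l\sigma_j\mu_j.\tag{19}$$

The first quantity is positive whenever $j$ belongs to a turn, because $|\langle\zeta_j,\bar w^{(l)}\rangle|\le2\bar r^2<N_j\mu_j$. There are four possibilities.

1. The links lie in the same turn. The second quantity is positive as well, by (16).
2. $l\in X_{k-1}$ and $j\in X_k\cup Y_k$. The signs are opposite, and $\langle\zeta_l,\bar w^{(j)}\rangle\ge0$ by (13). Again both quantities are positive.
3. $l\in X_k$ and $j\in Y_k$. The turn $Y_k$ occurs only in $\Pi_k$, while $X_k$ occurs only in later polygons. Only the first quantity is needed.
4. $l\in Y_k$ and $j$ is $Z_k$. The edges of $l$ precede the edge of $j$, so only the second quantity is needed. It is positive by (13), as the signs are opposite.

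This proves (d). □

We next lift the polygons to the unit sphere. Let $w_E:[0,1]\to E$ be the affine parametrization of the edge $E$.

**Lemma 6** *Embed the polygons of Lemma 5 in a closed subspace of infinite codimension in $\mathcal H$. There are $\varepsilon,C>0$ and smooth arcs $\gamma_E:[0,1]\to\mathcal H$ with $\|\gamma_E\|=1$ and $\|\gamma_E''\|\le C$, such that:*

(a) *for $t\le s$,*
$$\langle\gamma_E'(t),\gamma_E(s)\rangle\ge0,\qquad\langle\gamma_E'(t),\gamma_E(s)\rangle+\langle\gamma_E'(s),\gamma_E(t)\rangle\ge0;$$

(b) *if $E\ne E'$ have the same color, then $\langle\gamma_E'(t),\gamma_{E'}(s)\rangle=\varepsilon^2\langle\Delta_E,w_{E'}(s)\rangle$ for all $s,t$;*

(c) *the arcs of $\Pi_k$ join into a curve from a point $q_k$ back to $q_k$, and one of their endpoints $q_k'$ satisfies*
$$q_k\rightharpoonup\varepsilon e,\qquad q_k'\rightharpoonup0,\qquad\langle q_k,e\rangle=\varepsilon,\qquad\langle q_k',e\rangle=0.$$

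*The same statement holds with the $k$th curve ending at $q_{k+1}$ instead of $q_k$.*

*Proof* Assign to each occurrence of a vertex a new unit vector, orthogonal to the polygons and to the other new vectors. We make one exception: the last vertex of $\Pi_k$ shares its vector with the first vertex of $\Pi_k$, or, in the second version, with that of $\Pi_{k+1}$. If $h^-,h^+$ belong to the ends of $E$, put

$$\psi(t)=\frac\pi4(3t-t^2),\qquad h(t)=\cos\psi(t)\,h^-+\sin\psi(t)\,h^+,$$

$$\gamma_E(t)=\varepsilon w_E(t)+\sqrt{1-\varepsilon^2\|w_E(t)\|^2}\;h(t).$$

By Lemma 5(b), different edges of one color share no new vector. This proves (b), while (c) follows from Lemma 5(a).

For $t\le s$ we have $\sin(\psi(s)-\psi(t))\ge(s-t)/2$. Hence

$$\langle h'(t),h(s)-h(t)\rangle\ge\frac\pi8(s-t),\qquad\langle h'(t)-h'(s),h(s)-h(t)\rangle\ge\frac\pi4(s-t)^2.$$

The polygons are uniformly bounded, so $\gamma_E-h=O(\varepsilon)$ in the $C^2$ norm, uniformly in $E$. Replacing $h$ by $\gamma_E$ changes the two left-hand sides by $O(\varepsilon)(s-t)$ and $O(\varepsilon)(s-t)^2$, respectively. They stay nonnegative for small $\varepsilon$. Since $\langle\gamma_E',\gamma_E\rangle=0$, this is (a). □

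Given operators $U_1,\dots,U_p$, a *path* of length $\ell$ consists of points $v_0,\dots,v_\ell$ in the closed unit ball and a word $i_0,\dots,i_{\ell-1}$ of indices. Its *defect* is $\sum_r\|U_{i_r}v_r-v_{r+1}\|$. The following lemma turns closed paths of small defect into divergence.

**Lemma 7** *Assume (4). Let $U_1,\dots,U_p$ be firmly nonexpansive with $U_i0=0$, and let $e,q_k,q_k'$ be as in Lemma 6(c), with $U_pq_k=q_k$. Suppose that for each $k$ there is a path from $q_k$ through $q_k'$ to $q_k$ which uses every index and has length $\ell_k$ and defect $\delta_k$. Let $M_k\ge\ell_k$ and $m_k$ be integers with $m_1\ge2p$, $m_{k+1}\ge3m_k$, and*

$$\frac{\ell_k}{M_k}\to0,\qquad\alpha_{m_k}M_k\to0,\qquad\frac{\delta_k}{\alpha_{m_k}M_k}\to0.\tag{20}$$

*Then there is a control for which no sequence*

$$x_{n+1}=U_{i(n)}\big[(1-\alpha_n)x_n+\alpha_ne\big]\tag{21}$$

*converges weakly. This control is $L$-cyclic for every nondecreasing $L\ge p$ with $L(m_k-p)\ge2M_k$ for all $k$.*

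*Proof* Extend the $k$th path to length $M_k$ by staying at $q_k$ with the index $p$. This does not change its defect. Starting at step $m_k$, repeat the extended word

$$R_k=\big\lfloor\alpha_1/(\alpha_{m_k}M_k)\big\rfloor$$

times, and call the resulting interval $I_k$. Elsewhere use the cyclic control.

By (4), $I_k\subset[m_k,2m_k)$ and $\alpha_{m_k}/2\le\alpha_n\le\alpha_{m_k}$ on $I_k$. Thus

$$R_k\to\infty,\qquad R_k\delta_k\to0,\qquad\frac{\alpha_1}2-o(1)\le\alpha(I_k)\le\alpha_1.\tag{22}$$

If $[n,n+p)$ meets no $I_k$, it is complete. If it meets $I_k$, then $n>m_k-p$, and $[n,n+2M_k)$ contains a full copy of the word or $p$ consecutive cyclic steps. This proves the last assertion.

Now suppose that $x_n\rightharpoonup f$. We first show that $x_n\to0$. With $y_n=(1-\alpha_n)x_n+\alpha_ne$, inequality (5) gives

$$\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+2\alpha_n\langle e,y_n\rangle-\|y_n-U_{i(n)}y_n\|^2.\tag{23}$$

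The sums of the last term over $I_k$ are therefore bounded. Every index occurs at least $R_k$ times in $I_k$, so for each $i$ we have $y_n-U_iy_n\to0$ along a subsequence. By demiclosedness, $f$ is a common fixed point.

Following the two parts of the closed path, we get $\big|\|q_k-f\|-\|q_k'-f\|\big|\le\delta_k\to0$. Since $q_k$ and $q_k'$ are unit vectors, $\langle q_k-q_k',f\rangle\to0$, that is, $\langle e,f\rangle=0$. Lemma 2 and (23) now yield $x_n\to0$.

Next let $v_n$, $n\in I_k$, run through the repeated path, and put $\epsilon_n=\|U_{i(n)}v_n-v_{n+1}\|$. Nonexpansiveness gives $\|x_{n+1}-v_{n+1}\|\le\|y_n-v_n\|+\epsilon_n$. As $x_n\to0$ and $\alpha_n\to0$, it follows that

$$\|x_{n+1}-v_{n+1}\|^2\le\|x_n-v_n\|^2-2\alpha_n\langle e,v_n\rangle+o(\alpha_n)+O(\epsilon_n).$$

Sum this over $I_k$. The path equals $q_k$ at both ends, so (22) gives

$$\limsup_k\sum_{n\in I_k}\alpha_n\langle e,v_n\rangle\le0.$$

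However, the sum of $\alpha_n$ over the steps in $I_k$ with $v_n\ne q_k$ is at most $\alpha_1\ell_k/M_k\to0$. Since $\langle e,q_k\rangle=\varepsilon$, the displayed sums have lower limit at least $\varepsilon\alpha_1/2$. This is a contradiction. □

*Proof of Theorem 2* Take the closed curves of Lemma 6. For positive integers $n_E$, to be chosen, and $c=1,2,3$, let $G_c$ consist of $(0,0)$ and the pairs

$$\big(\gamma_E(t),-\gamma_E'(t)/n_E\big),\qquad t\in[0,1],\quad E\text{ of color }c.$$

Add the pairs $(q_k,0)$ to $G_3$.

We first arrange that these sets are monotone. The two entries of each pair are orthogonal, so the condition for two points on arcs reads

$$\frac{\langle\gamma_E'(t),\gamma_{E'}(s)\rangle}{n_E}+\frac{\langle\gamma_{E'}'(s),\gamma_E(t)\rangle}{n_{E'}}\ge0.\tag{24}$$

For $E=E'$ this is Lemma 6(a). If $E$ precedes $E'$, then Lemmas 5(c), 5(d) and 6(b), together with compactness of the edges, show that (24) holds once $n_{E'}/n_E$ is large enough.

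Each edge has finitely many predecessors. Hence there are integers $\kappa_E\ge2$, depending only on the polygons, such that (24) always holds provided that

$$n_E\ge\kappa_En_{E^-}\tag{25}$$

for every edge $E$ with immediate predecessor $E^-$. The pair $(0,0)$ imposes no condition. The pair $(q_k,0)$ requires $\langle\gamma_E'(t),q_k\rangle\ge0$ for all edges of color $3$. This follows from Lemmas 5(c), 6(a) and 6(b), because $q_k$ is the terminal point of an arc of color $3$.

Under (25), Lemma 1 provides firmly nonexpansive $U_1,U_2,U_3$ with $U_c0=0$, $U_3q_k=q_k$, and

$$U_c\big(\gamma_E(t)-\gamma_E'(t)/n_E\big)=\gamma_E(t)$$

for edges of color $c$. By Taylor's formula,

$$\big\|U_c\gamma_E(t-1/n_E)-\gamma_E(t)\big\|\le C/n_E^2,\qquad1/n_E\le t\le1.$$

Thus the points $\gamma_E(r/n_E)$, $0\le r\le n_E$, form a path of defect at most $C/n_E$.

Give the first edge of $\Pi_k$ a value $n_E=\nu_k\ge p$, and use equality in (25) for its other edges. We obtain a closed path with

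$$\ell_k=\Lambda_k\nu_k,\qquad\delta_k\le2C/\nu_k,$$

where the integer $\Lambda_k$ depends only on the polygons. Set $U_i=U_3$ for $i>3$, and distribute the indices $3,\dots,p$ over the steps of color $3$ so that all are used.

Finally, put

$$\nu_k=\lceil\alpha_{m_k}^{-1/2}\rceil,\qquad M_k=k\ell_k.$$

By (4), $\alpha_m\ge\alpha_{m-p}/2$ for $m\ge2p$, so $\sqrt{\alpha_m}\,L(m-p)$ is unbounded. We can therefore choose $m_k$ successively such that

$$4k\Lambda_k\le\sqrt{\alpha_{m_k}}\,L(m_k-p),\qquad k^2\Lambda_k\sqrt{\alpha_{m_k}}\le1.$$

We take them so large that $m_1\ge2p$, $m_{k+1}\ge3m_k$, $\nu_k\ge p$, and (25) holds between successive polygons. Then

$$2M_k\le L(m_k-p),\qquad\alpha_{m_k}M_k\le\frac2k,\qquad\frac{\delta_k}{\alpha_{m_k}M_k}\le\frac{2C}k.$$

Lemma 7 applies. Replacing $x_n$ by $x_n-e$ and $U_i$ by $U_i(\cdot+e)-e$ turns (21) into (12). □

Combining the two theorems gives the announced criterion.

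**Corollary 3** *Assume (4), let $p\ge2$, and let $L\ge p$ be nondecreasing. The following are equivalent:*

(i) *For every instance of Problem 1, every $L$-cyclic control, all $\beta_n,\lambda_n$ as in (6), and every initial guess, scheme (2) converges strongly to $P_\Omega(0)$.*

(ii) *Either $p=2$ and $\alpha_nL(n)\to0$, or $p\ge3$ and $\sup_n\alpha_nL(n)^2<\infty$.*

*Proof* For $p\ge3$, apply Theorems 1(i) and 2. Let $p=2$. If $\alpha_nL(n)\to0$, apply Theorem 1(iii) with $n_1=1$ and $n_{k+1}=n_k+L(n_k)$.

Otherwise, by (4), $\alpha_mL(m-2)$ is bounded away from zero along a sequence of integers $m$, which we may take as sparse as we wish. On $\mathbb R$, take $A=T_1=T_2=U_1=I$, $U_2\equiv1$ and $\beta_n=1$, so that $\Omega=\{1\}$. From each such $m$, use the index $1$ for $N=\min\{L(m-2)-3,m\}$ steps, and alternate the indices elsewhere. This control is $L$-cyclic, and

$$|x_{m+N}|\le\exp(-N\alpha_m/2)\,|x_m|.$$

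Since $N\alpha_m$ is bounded away from zero, $x_n$ cannot converge to $1$. □

## 5 Some applications

We now turn to metric projections.

**Problem 2** Given closed convex sets $C_i\subset\mathcal H$ and $Q_i\subset\mathcal K$, find $\widehat x\in\bigcap_{i=1}^pC_i$ with $A\widehat x\in\bigcap_{i=1}^pQ_i$, assuming that such a point exists.

Theorem 1 applies with $U_i=P_{C_i}$ and $T_i=P_{Q_i}$. To transfer the counterexample, we let two fixed sets imitate a nested family. The use of widely separated scales for this purpose goes back to [3, 13, 14]. Below, a Hilbert space $\mathcal H_0$ is identified with the hyperplane $\mathcal H_0\times\{0\}$ of $\mathcal H_0\times\mathbb R$.

**Lemma 8** *Let $\mathcal H_0=D_0\supset D_1\supset\cdots$ be closed convex cones. For $r\ge1$, let $v_r\in D_{r-1}$ with $\|v_r\|\le1$, and let $\eta_r>0$. Then there are a closed convex cone $K\subset\mathcal H_0\times\mathbb R$ and positive integers $N_r$ such that*

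$$\big\|(P_{\mathcal H_0}P_K)^{N_r}v_r-P_{D_r}v_r\big\|\le\eta_r\qquad\text{for all }r.$$

*Proof* For positive numbers $a_l$ with $\sum a_l\le1$, let $K$ be the epigraph of the continuous sublinear function $\sum_la_l\operatorname{dist}(\cdot,D_l)$. Let $K_r\supset K$ be the epigraph of its $r$th partial sum. Put $S=P_{\mathcal H_0}P_K$ and $S_r=P_{\mathcal H_0}P_{K_r}$.

Take $v\in D_{r-1}$, and write $u=P_{D_r}v$ and $d=\|v-u\|$. If $(x,t)\in K_r$ and $s=\operatorname{dist}(x,D_r)$, then

$$\|x-v\|^2+t^2\ge(d-s)^2+a_r^2s^2\ge\frac{a_r^2d^2}{1+a_r^2}.$$

Equality holds at $x=u+(v-u)/(1+a_r^2)$ and $t=a_rs$. This point belongs to $K_r$ because $x\in D_{r-1}$. Since $P_{D_r}x=u$, iteration gives

$$S_r^Nv=u+(1+a_r^2)^{-N}(v-u).\tag{26}$$

Now let $t_r=\sum_{l>r}a_l$, and let $v$ be any point of the unit ball of $\mathcal H_0$. Raising the last coordinate of $P_{K_r}v$ by $t_r$ produces a point of $K$. Hence

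$$\|P_Kv-P_{K_r}v\|^2\le\|v-P_Kv\|^2-\|v-P_{K_r}v\|^2\le2t_r+t_r^2\le3t_r.$$

Both $S$ and $S_r$ are nonexpansive and preserve this ball, so $\|S^Nv-S_r^Nv\|\le N\sqrt{3t_r}$.

It remains to choose the numbers recursively. Given $a_r$, use (26) to choose $N_r$ with $\|S_r^{N_r}v_r-P_{D_r}v_r\|\le\eta_r/2$. Then require the later $a_l$ to be so small that $N_r\sqrt{3t_r}\le\eta_r/2$. □

**Lemma 9** *Construct either version of the curves of Lemma 6 in $\mathcal H_0$, and put $C_4=\mathcal H_0$. There are closed convex cones $C_1,C_2,C_3\subset\mathcal H_0\times\mathbb R$ with the following property. For every $k$, the operators $P_{C_1},\dots,P_{C_4}$ admit a path from $q_k$ through $q_k'$ to the end of the $k$th curve, which uses all four indices and has defect at most $2^{-k}\varepsilon/3$.*

*Proof* Choose positive integers $n_E$ with $\sum_{E\in\Pi_k}(C+1)/n_E\le2^{-k}\varepsilon/3$, and divide the parameter interval of each arc into $n_E$ equal steps. Fix a color $c$ and list the steps of that color in order. If the $r$th step ends at the parameter $t$ of the edge $E$, write

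$$v_r=\gamma_E(t-1/n_E),\qquad v_r^+=\gamma_E(t),\qquad b_r=\gamma_E'(t)/n_E,\qquad\eta_r=n_E^{-2}.$$

Define

$$D_r=\{x\in\mathcal H_0:\langle b_l,x\rangle\ge0\text{ for all }l\le r\}.$$

Lemmas 5(c), 5(d), 6(a) and 6(b) show that $v_r\in D_{r-1}$ and $v_r^+\in D_r$. As $b_r\perp v_r^+$, we have $P_{D_r}(v_r^+-b_r)=v_r^+$. Taylor's formula therefore gives $\|P_{D_r}v_r-v_r^+\|\le C/n_E^2$.

Let $C_c$ be the cone supplied by Lemma 8. Starting from $v_r$, perform $N_r$ pairs of projections onto $C_c$ and $C_4$, and replace the last point by $v_r^+$. This is a path in the unit ball with defect at most $(C+1)/n_E^2$. Concatenating these paths along the $k$th curve proves the lemma. □

**Theorem 4** *Every infinite-dimensional $\mathcal H$ carries an instance of Problem 2 with $p=4$ that has the following property. For each sequence $\{\alpha_n\}$ satisfying (4), there are a nondecreasing $L$ with $\alpha_nL(n)\to0$ and an $L$-cyclic control such that scheme (2), with $\beta_n=1$, does not converge weakly for any initial guess.*

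*Proof* Write $\mathcal H=\mathcal H_0\times\mathbb R$, and apply Lemma 9 to the closed curves. Let $\ell_k$ be the lengths of the resulting paths, and note that $P_{C_4}q_k=q_k$. Choose $m_1\ge8$ and $m_{k+1}\ge3m_k$ so large that the integers

$$M_k=\lceil1/(k\alpha_{m_k})\rceil$$

increase and satisfy $M_k\ge k\ell_k$. Then (20) holds.

Put $L(n)=2M_k$ for $m_k-4\le n<m_{k+1}-4$, and $L(n)=4$ for $n<m_1-4$. On the $k$th range, (4) gives $\alpha_nL(n)\le4\alpha_{m_k}M_k$, which tends to zero. Lemma 7 yields the assertion for the sets $C_i-e$, with $A=I$ and $Q_i=\mathcal H$. □

Our last application concerns the undamped iteration.

**Theorem 5** *In every infinite-dimensional real Hilbert space there are three closed convex cones $C_1,C_2,C_3$, a closed hyperplane $C_4$ through the origin, an initial point, and a control taking each value infinitely often, such that the sequence $x_{n+1}=P_{C_{i(n)}}x_n$ does not converge weakly.*

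*Proof* Apply Lemma 9 to the version in which the $k$th curve ends at $q_{k+1}$. The paths join into an infinite path of total defect at most $\varepsilon/3$. Use its word as the control and take $x_1=q_1$. By nonexpansiveness, each iterate lies within $\varepsilon/3$ of the corresponding point of the path. Lemma 6(c) now shows that $\langle x_n,e\rangle\ge2\varepsilon/3$ for infinitely many $n$, and that $\langle x_n,e\rangle\le\varepsilon/3$ for infinitely many $n$. □

**Remark 2** By the theorem of Dye and Reich [9], the number four in Theorem 5 cannot be lowered. The threshold for $p\ge3$ in Corollary 3 is exact both for demiclosed directed operators and for firmly nonexpansive operators. For the smaller class of metric projections, Theorems 1 and 4 show under (4) that gaps $O(\alpha_n^{-1/2})$ suffice, while gaps $o(\alpha_n^{-1})$ do not suffice for four sets. We have not determined the exact threshold for that class.
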